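# A Multiplier Test of Optimal Worst-Case Order for Concave Programs Whose Constraints Have Finite-Dimensional Kinks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oniki characterized the existence of Lagrange multipliers for concave programs in $R^n$ by a test of up to $n+1$ stages, which uses iterated directional derivatives of the objective and the constraints. We give a necessary and sufficient test that uses only the first directional derivative of the objective. It applies to real-valued concave functions on any real vector space, provided that the effective constraints are finite in number and have finite-dimensional superdifferentials. Infinite families whose supergradients span a finite-dimensional space are also allowed. The number of stages is an explicit invariant $\kappa$ of the constraints alone. It is best possible in the worst case for every arrangement of the subspaces parallel to the superdifferentials, when linear constraints may be added. If the subspaces of the non-polyhedral constraints are coordinate planes of $R^n$, then $\kappa$ is $n+1$ minus the path cover number of the graph they form.

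## I. Introduction

An optimum of a concave program is supported by shadow prices when it can be completed to a saddle-point of the Lagrangian. Constraint qualifications guarantee this for all objectives at once, and the weakest ones are known both for differentiable problems [1] and for concave problems [4, 16]. When they fail, multipliers exist for some objectives and not for others. Gale [3] and Rockafellar [10] distinguished the two cases by the steepness of the optimal value under perturbation of the constraints.

Oniki [9, Theorem 2] gave a test in terms of derivatives at the optimum, for finitely many constraints in $R^n$. It has up to $n+1$ stages. At stage $i$ it uses directional derivatives of order $i$ of the constraints and of the objective.

Later work bounds the length of such tests through the facial reduction of Borwein and Wolkowicz [2]. In $R^n$, the search for multipliers is a conic linear system of $n$ equations and one normalization, over the cones generated by the homogenized superdifferentials. Liu and Pataki [6, Theorems 1 and 4] bound the length of a certificate of infeasibility by the number of equations and by the longest chain of faces. Lourenço, Muramatsu and Tsuchiya [7, Proposition 8] showed that only non-polyhedral faces need be counted. Their bound here is $1+\ell_0+\sum_j\ell_j$, where $\ell_0$ and $\ell_j$ are the depths, defined in Section III, of the superdifferentials of the objective and the constraints. Scott [12] reduces two convex sets in $R^n$ simultaneously in at most $n$ steps.

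The purpose of this paper is to remove the objective from the count and to find the exact worst case of what remains. All functions are real-valued and concave on a real vector space. The constraints satisfy a finiteness assumption (F), which always holds in $R^n$. The results are as follows.

* **The test** (Theorem 2). The existence of multipliers is decided in $\kappa$ stages, where $\kappa$ depends only on the constraints. The objective may be any concave function, and it is differentiated only once. Oniki's own test can take $n$ stages when $\kappa=2$, and its literal extension to Hilbert space can give a wrong answer.
* **The size of $\kappa$** (Theorem 1). For finitely many constraints in $R^n$, we have $\kappa\le\min\{n,\,1+\sum_j\ell_j\}$. The gap can be arbitrarily large: there are systems of $m$ constraints with $\kappa=3$ for which both terms equal $m+1$.
* **Optimality** (Theorem 3). For any prescribed bounds on the kink spaces and depths that define $\kappa$, and with linear constraints allowed in addition, $\kappa$ cannot be lowered.

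Section V expresses the weakest constraint qualification through derivatives of order at most $\kappa$.

Several tools are borrowed. The recursion through relative interior points is Oniki's. Iterated derivatives were developed further by Nesterov [8], and iterated tangent cones by Roshchina and Tunçel [11]. Our kink space is the $\mathcal V$-space of [5], and our depth is the distance to polyhedrality of [7]. The lower bound uses the familiar device of chaining constraints so that each step releases the next [7, 14]. Tanigawa [15] related the length of facial reduction to a graph in a different problem, that of matrix completion.

## II. Preliminaries: Supergradients and Iterated Derivatives

**1.** Let $X$ be a real vector space. Let $X'$ be the space of all linear forms on $X$, with the topology of pointwise convergence. We write $a\xi$ for the value of $a\in X'$ at $\xi\in X$, and we also regard $\xi$ as a linear form on $X'$. Every linear form on a finite-dimensional subspace of $X'$ arises in this way. Three standard facts will be used.

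(S1) A point outside a nonempty compact convex set $A\subset X'$ is strictly separated from $A$ by some $\xi\in X$.

(S2) If $B\subset X'$ is nonempty, convex and finite-dimensional and $0\notin B$, then some $\xi\in X$ is nonnegative on $B$ and not identically zero on it [10, Theorem 11.3].

(S3) If $A\subset X'$ is compact and convex and $D\subset X$ is convex, both nonempty, then $\sup_{\eta\in D}\min_{a\in A}a\eta=\min_{a\in A}\sup_{\eta\in D}a\eta$ [13].

**2.** Fix $\bar x\in X$. For a concave $\varphi:X\to R$ put
$$d\varphi(\xi)=\lim_{\mu\downarrow0}\frac{\varphi(\bar x+\mu\xi)-\varphi(\bar x)}{\mu},\qquad 
\partial\varphi(\bar x)=\{a\in X':\varphi(\bar x+\xi)\le\varphi(\bar x)+a\xi\ \text{ for all }\xi\}.$$
Given vectors $\xi^1,\xi^2,\dots$, let $d^1\varphi=d\varphi$, and let $d^{i+1}\varphi$ be the directional derivative of the concave function $d^i\varphi$ at $\xi^i$. Thus $d^i\varphi$ depends on $\xi^1,\dots,\xi^{i-1}$.

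**LEMMA 1:** (a) The set $\partial\varphi(\bar x)$ is nonempty, compact and convex, and $d\varphi(\xi)=\min\{a\xi:a\in\partial\varphi(\bar x)\}$.

(b) If $h(\xi)=\min_{a\in A}a\xi$ with $A$ nonempty, compact and convex, then $\partial h(\eta)=\{a\in A:a\eta=h(\eta)\}$.

*Proof:* (a) The function $d\varphi$ is finite, concave and positively homogeneous, and $\partial\varphi(\bar x)=\{a:a\ge d\varphi\}$. The Hahn–Banach theorem gives the formula. Tychonoff's theorem gives compactness, since $d\varphi(\xi)\le a\xi\le-d\varphi(-\xi)$.

(b) By homogeneity, $a\in\partial h(\eta)$ means that $a\ge h$ and $a\eta=h(\eta)$. By (S1), $a\ge h$ means that $a\in A$. (QED)

## III. Constrained Maximum Problems and Their Order

**1.** Let $f$ and $g_j$ $(j\in J)$ be real-valued concave functions on $X$, where $J$ is any index set. The problem is to maximize $f$ subject to $g_j\ge0$ for all $j$. Let $\bar x$ be feasible, and let $E=\{j:g_j(\bar x)=0\}$ be the set of effective constraints.

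Following [9], we call the problem *reducible* at $\bar x$ if $\bar x$ maximizes $f+\sum_{j\in E}y_jg_j$ over $X$ for some $y_j\ge0$, only finitely many of which are nonzero. This is the saddle-point property, and it implies that $\bar x$ is an optimum.

Put
$$A_j=\partial g_j(\bar x),\qquad K=-\partial f(\bar x),$$
and let $C$ be the convex cone generated by the sets $A_j$, $j\in E$. Cones always contain $0$. The cone $C$ need not be closed.

**LEMMA 2:** The problem is reducible at $\bar x$ if and only if $K\cap C\ne\emptyset$.

*Proof:* The point $\bar x$ maximizes $f+\sum y_jg_j$ exactly when the derivative of this function is nonpositive in every direction. That derivative is the minimum of $a\xi$ over the compact convex set $\partial f(\bar x)+\sum y_jA_j$. By (S1), it is nonpositive everywhere exactly when this set contains $0$. (QED)

**2.** The *kink space* of $g_j$ is $\operatorname{span}(A_j-A_j)$. It is $\{0\}$ when $g_j$ is differentiable at $\bar x$.

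The *depth* of a finite-dimensional compact convex set is the largest number of terms in a strictly decreasing chain of its nonempty faces, none of which is a polytope. The set itself counts as a face. A polytope has depth $0$, and a Euclidean ball of dimension at least two has depth $1$.

Suppose that $E$ is divided into groups $G_t$, and define $V_t$ and $\ell_t$ as follows.

* If $G_t=\{j\}$, then $V_t$ is the kink space of $g_j$ and $\ell_t$ is the depth of $A_j$.
* If $G_t$ has several members, then $V_t$ is the span of $\bigcup_{j\in G_t}A_j$ and $\ell_t=\infty$.

**ASSUMPTION (F):** $E$ is divided into finitely many groups $G_1,\dots,G_s$, and every $V_t$ is finite-dimensional.

When $E$ is finite we use groups of one member, so that (F) says that the kink spaces are finite-dimensional. In $R^n$, a single group satisfies (F) for any $J$. Under (F), $\operatorname{span}C$ is finite-dimensional. The assumption places no restriction on $f$.

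A *plane* is a two-dimensional subspace. For planes $W_1,\dots,W_l$ write $S_i=W_i+\dots+W_l$, with $S_i=\{0\}$ for $i>l$. The planes form a *ladder* of length $l$ if
$$W_i\not\subset S_{i+1}\quad\text{and}\quad W_i\cap S_{i+2}=\{0\}\qquad(i=1,\dots,l),\tag{1}$$
and if each plane can be given a label $t$ with $W_i\subset V_t$ so that no label $t$ is used more than $\ell_t$ times. The *order* of the constraints is
$$\kappa=1+\text{the greatest length of a ladder}.\tag{2}$$
The empty ladder has length $0$. Groups with $\ell_t=0$, such as single differentiable or polyhedral constraints, play no part in (2).

**3.** In the next theorem the groups with $\ell_t=0$ are omitted. We write $r^+=\max(r,0)$.

**THEOREM 1:** Assume (F).

(a) $\kappa\le1+\sum_t\ell_t$ and $\kappa\le\max\{1,\dim\sum_tV_t\}$.

(b) For every finite-dimensional subspace $Z\subset X'$,
$$\kappa\le1+2\dim Z+\sum_t\big(\dim((V_t+Z)/Z)-1\big)^+.$$

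(c) Let $X=R^n$, and let every $V_t$ be a coordinate plane. Let $\Gamma$ be the graph on the $n$ coordinates whose edges are these planes. Then
$$\kappa=n+1-p(\Gamma),$$
where $p(\Gamma)$ is the least number of vertex-disjoint paths, single vertices included, that cover the vertices. In particular, $\kappa=n$ if and only if $\Gamma$ has a Hamiltonian path.

*Proof:* (a) The first bound counts labels. The second holds because $l\ge1$ planes satisfying (1) span at least $l+1$ dimensions.

(b) Take a ladder and put $z_i=\dim(S_i\cap Z)$. Since $\sum_{i\le l}(z_i-z_{i+2})\le2\dim Z$, at most $2\dim Z$ indices have $z_i>z_{i+2}$.

For any other index $i$ we have $S_i\cap Z\subset S_{i+2}$. Let $r$ be $i+1$ or $i+2$, and suppose that $w\in W_i$ equals $u+z$ with $u\in S_r$ and $z\in Z$. Then $z\in S_i\cap Z\subset S_r$, so $w\in S_r$. Hence
$$W_i\not\subset S_{i+1}+Z,\qquad W_i\cap(S_{i+2}+Z)=\{0\}.$$
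Among these indices, consider those with label $t$. The images of their planes in $(V_t+Z)/Z$ are planes satisfying (1). As in (a), there are at most $(\dim((V_t+Z)/Z)-1)^+$ of them.

(c) A ladder is now a sequence of edges. Condition (1) says that each edge has an endpoint on no later edge, and meets no edge two or more places later. So the edges are distinct and no vertex lies on three of them. They contain no cycle, since the first edge of a cycle would have both endpoints on later edges. Thus they form vertex-disjoint paths.

Conversely, the edges of vertex-disjoint paths, listed in order path by path, satisfy (1). A cover by $p$ paths has $n-p$ edges. (QED)

For example, in $R^{m+1}$ with $m\ge2$, let
$$g_j(x)=h_j(x)-\sqrt{x_0^2+x_j^2}\qquad(j=1,\dots,m),$$
where the $h_j$ are concave, differentiable and zero at $\bar x=0$. The graph is a star, so $\kappa=3$, while both bounds in (a) equal $m+1$. More generally, suppose that each kink involves only $q$ common variables and one other variable. Then (b) gives $\kappa\le2q+1$, whatever the finite number of constraints.

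## IV. A Necessary and Sufficient Condition of Order $\kappa$

**1.** Assumption (F) is in force unless stated otherwise. Put $E^1=E$ and define recursively
$$L^i=\{\xi\in X:d^ig_j(\xi)\ge0\text{ for all }j\in E^i\},\tag{3}$$
$$N^i=\Big\{\xi\in L^i:\sup_{\eta\in L^i}df(\xi+\eta)\ge0\Big\},\tag{4}$$
$$E^{i+1}=\{j\in E^i:d^ig_j(\xi^i)=0\},\tag{5}$$
where a vector $\xi^i\in L^i$ is chosen at each stage. We call such a sequence $\xi^1,\xi^2,\dots$ a *chain*.

A chain is *central* if each $\xi^i$ is an internal point of $N^i$. This means that $\xi^i\in N^i$ and that for every $\xi\in N^i$ there is an $\varepsilon>0$ with $\xi^i-\varepsilon\xi\in N^i$. We show below that such points exist.

**REGULARITY CONDITION $(R_k)$:** $\quad df(\xi)\le0$ for all $\xi\in L^k$.

Oniki's test differs in the following respects. It uses the cone $\{\xi\in L^i:d^if(\xi)\ge0\}$ in place of (4), and it requires $d^if\le0$ on $L^i$ at each stage. It works in the orthogonal complement of its earlier cones $N^h$, and it stops when its cone $N^i$ is $\{0\}$. The supremum in (4) is what allows us to dispense with the higher derivatives of $f$.

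**2.** For a given chain, let $A_j^i$ and $C_i$ be the sets of those members of $A_j$ and of $C$ that vanish at $\xi^1,\dots,\xi^{i-1}$. Put $K_i=K\cap\operatorname{cl}C_i$.

**LEMMA 3:** For every chain:

(a) $E^i=\{j\in E:A_j^i\ne\emptyset\}$. For $j\in E^i$, the set $A_j^i$ is a compact face of $A_j$ and $d^ig_j(\xi)=\min_{a\in A_j^i}a\xi$. These faces generate $C_i$.

(b) $L^i=\{\xi:a\xi\ge0\text{ for all }a\in C_i\}$ and $\operatorname{cl}C_i=\{a\in X':a\ge0\text{ on }L^i\}$.

(c) $(R_i)$ holds if and only if $K_i\ne\emptyset$. Moreover,
$$N^i=\{\xi\in L^i:p\xi=0\text{ for all }p\in K_i\}.$$

*Proof:* (a) The case $i=1$ is Lemma 1(a). Assume the statement for $i$. Then $\xi^i$ is nonnegative on every $A_j^i$. For $j\in E^i$, its minimum on $A_j^i$ is zero exactly when $A_j^{i+1}\ne\emptyset$. In that case $A_j^{i+1}$ is the face of minimizers, and Lemma 1 gives the formula for $d^{i+1}g_j$. Finally, a positive combination of members of the sets $A_j^i$ vanishes at $\xi^i$ only if every term does.

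(b) The first equation follows from (a). A form that is nonnegative on $L^i$ vanishes on
$$X_0=\{\xi:a\xi=0\text{ for all }a\in C\},$$
and hence lies in the finite-dimensional space $\operatorname{span}C$. The second equation is then the bipolar theorem in that space.

(c) By (b), $\sup_{\eta\in L^i}a\eta$ is $0$ if $-a\in\operatorname{cl}C_i$, and is $+\infty$ otherwise. Applying (S3) to $\partial f(\bar x)$ and $\xi+L^i$ gives
$$\sup_{\eta\in L^i}df(\xi+\eta)=\min_{p\in K_i}(-p\xi),$$
with the value $+\infty$ when $K_i$ is empty. Taking $\xi=0$ proves the first assertion. The second follows because $p\xi\ge0$ for $p\in K_i$ and $\xi\in L^i$. (QED)

By (b), the cones $L^i$ increase, so $(R_k)$ implies $(R_i)$ for $i\le k$. By (c), $N^i$ is the inverse image of a convex cone in the finite-dimensional space $X/X_0$. It therefore has internal points, and a central chain can always be started and continued.

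Along a central chain,
$$\text{every }\xi\in N^i\text{ vanishes on }C_{i+1}.\tag{6}$$
Indeed, for $a\in C_{i+1}$ we have both $a\xi\ge0$ and $-\varepsilon a\xi=a(\xi^i-\varepsilon\xi)\ge0$.

The next lemma identifies what prevents two consecutive stages from being merged into one.

**LEMMA 4:** For a given chain, let $\zeta\in L^{i+1}$, and suppose that $\zeta+M\xi^i\notin L^i$ for every $M>0$. Then there are a label $t$ and a plane $W\subset V_t\cap\operatorname{span}C_i$ on which $\xi^i$ and $\zeta$ are linearly independent forms. They can be chosen so that, if $G_t=\{j\}$, then $A_j^i$ is nonempty, is not a polytope, and differs from $A_j^{i+1}$.

*Proof:* Put $\pi(a)=(a\xi^i,a\zeta)\in R^2$. Let $Q_t$ be the convex cone generated by the sets $\pi(A_j^i)$, $j\in G_t$. Every $(\alpha,\beta)\in Q_t$ has either $\alpha>0$, or $\alpha=0$ and $\beta\ge0$.

If $Q_t$ is finitely generated, it follows that $\beta+M\alpha\ge0$ on $Q_t$ for all large $M$. If this were so for each of the finitely many labels, then $\zeta+M\xi^i$ would lie in $L^i$ for large $M$. So some $Q_t$ is not finitely generated.

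Suppose that $G_t$ has several members. Then $Q_t\subset\pi(V_t\cap\operatorname{span}C_i)$. A convex cone contained in a line is finitely generated, so this image is all of $R^2$.

Suppose that $G_t=\{j\}$. The compact convex set $\pi(A_j^i)$ is nonempty and is not a polytope, so it is two-dimensional. Hence $A_j^i$ is not a polytope, and $\xi^i$ does not vanish identically on it. Also, $\pi$ maps $\operatorname{span}(A_j^i-A_j^i)\subset V_t\cap\operatorname{span}C_i$ onto $R^2$.

In either case, take a plane $W\subset V_t\cap\operatorname{span}C_i$ that $\pi$ maps onto $R^2$. (QED)

**3.** We can now prove the main result.

**THEOREM 2:** Let $f$ and $g_j$ be real-valued concave functions on a real vector space. Let $\bar x$ be feasible, and assume (F).

(a) If the problem is reducible at $\bar x$, then $(R_k)$ holds for every $k$ and *every* central chain.

(b) If $(R_\kappa)$ holds for *some* central chain $\xi^1,\dots,\xi^{\kappa-1}$, then $\bar x$ is an optimum and the problem is reducible at $\bar x$.

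*Proof:* (a) Take $p\in K\cap C$. If $p\in C_i$, then $p\in K_i$, so $p\xi^i=0$ by Lemma 3(c), and $p\in C_{i+1}$. Thus no $K_i$ is empty.

(b) Continue the central chain by two more terms. By Lemma 3(c), the sets $K_1\supset\dots\supset K_\kappa$ are nonempty. Suppose that $K\cap C=\emptyset$. We shall construct a ladder of length $\kappa$, contrary to (2).

Fix $i\le\kappa$. The convex set $C_{i+1}-K_i$ is nonempty, lies in $\operatorname{span}C$, and does not contain $0$. By (S2), some $\zeta^i\in X$ is nonnegative on it and not identically zero on it. Since $C_{i+1}$ is a cone,
$$\zeta^i\ge0\text{ on }C_{i+1},\qquad\zeta^i\le0\text{ on }K_i.\tag{7}$$
So $\zeta^i\in L^{i+1}$, and $\zeta^i$ vanishes on $K_{i+1}=K_i\cap\operatorname{cl}C_{i+1}$. Hence $\zeta^i\in N^{i+1}$, and (6) shows that
$$\zeta^i\text{ vanishes on }C_{i+2}.\tag{8}$$

We claim that $\zeta^i+M\xi^i\notin L^i$ for every $M>0$. Otherwise, since $\xi^i$ vanishes on $K_i$, every $p\in K_i$ would satisfy
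$$0\le p(\zeta^i+M\xi^i)=p\zeta^i\le0.$$
Then $\zeta^i$ would vanish on $K_i$, and $\zeta^i+M\xi^i$ would lie in $N^i$. By (6), the latter vector would vanish on $C_{i+1}$, as $\xi^i$ does. So $\zeta^i$ would vanish on all of $C_{i+1}-K_i$, contrary to its choice. This proves the claim.

Lemma 4 now gives, for each $i=1,\dots,\kappa$, a labelled plane $W_i\subset\operatorname{span}C_i$ on which $\xi^i$ and $\zeta^i$ are independent. We check that these planes form a ladder.

* The form $\xi^i$ vanishes on $S_{i+1}\subset\operatorname{span}C_{i+1}$ but not on $W_i$. So $W_i\not\subset S_{i+1}$.
* By (8), both $\xi^i$ and $\zeta^i$ vanish on $S_{i+2}\subset\operatorname{span}C_{i+2}$. Their only common zero in $W_i$ is $0$. So $W_i\cap S_{i+2}=\{0\}$.
* Suppose that a label $t$ with $G_t=\{j\}$ is used at stages $i_1<\dots<i_q$. By Lemma 4, the faces $A_j^{i_1},\dots,A_j^{i_q}$ decrease strictly and none is a polytope. So $q\le\ell_t$.

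This contradiction shows that $K\cap C\ne\emptyset$, and Lemma 2 completes the proof. (QED)

Since the objective is unrestricted, the usual exact penalty can absorb constraints that admit a strictly feasible linearized direction. Their kink spaces may then have any dimension.

**Corollary:** Do not assume (F). Let $P\subset E$ be finite and nonempty. Suppose that some $\xi^0$ satisfies $dg_j(\xi^0)\ge0$ for all $j\in E$ and $\delta=\min_{j\in P}dg_j(\xi^0)>0$. Put
$$\rho=|df(\xi^0)|/\delta,\qquad\tilde f=f+\rho\min\{0,\min_{j\in P}g_j\}.$$
Then the problem is reducible at $\bar x$ if and only if the problem with objective $\tilde f$ and constraints $g_j$, $j\notin P$, is reducible there. Theorem 2 therefore decides reducibility whenever $E\setminus P$ satisfies (F).

*Proof:* By Lemma 1, $\partial\tilde f(\bar x)$ consists of the forms $a_0+\sum_{j\in P}y_ja_j$ with $a_0\in\partial f(\bar x)$, $a_j\in A_j$, $y_j\ge0$ and $\sum_{j\in P}y_j\le\rho$. Evaluating any multiplier relation $a_0+\sum_{j\in E}y_ja_j=0$ at $\xi^0$ gives
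$$\delta\sum_{j\in P}y_j\le-a_0\xi^0\le-df(\xi^0).$$
So the bound by $\rho$ holds automatically, and Lemma 2, which does not use (F), applies. (QED)

**4.** We next show that $\kappa$ cannot be lowered. The following lemma controls the depth of the sets to be constructed.

**LEMMA 5:** Let $\theta$ be a nonzero linear form on a finite-dimensional space $Y$. Let $F\subset\{\theta=0\}$ be compact and convex, with $0\in F$. There is a compact convex set $B\subset\{\theta\ge0\}$ such that:

(i) $B\cap\{\theta=0\}=F$;

(ii) every $y\in Y$ with $\theta(y)>0$ has a positive multiple in $B$;

(iii) the depth of $B$ exceeds that of $F$ by at most one.

(The proof is in the appendix.)

**THEOREM 3:** Let finite-dimensional subspaces $V_1,\dots,V_s\subset X'$ and numbers $\ell_t\in\{0,1,\dots,\infty\}$ be given, and suppose that (2) gives $\kappa\ge2$. There is a problem with a linear objective $f$, concave constraints $g_1,\dots,g_s$ and finitely many linear constraints, with the following properties at $\bar x=0$.

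(a) The kink space of $g_t$ lies in $V_t$, and $\partial g_t(0)$ has depth at most $\ell_t$.

(b) The origin is an optimum and $(R_{\kappa-1})$ holds along every chain, but the problem is not reducible.

(c) Adding the constraint $-f\ge0$ makes the problem reducible and leaves $L^1,\dots,L^{\kappa-1}$ unchanged along every chain.

Hence no condition that involves only $f$ and the cones $L^i$ with $i<\kappa$ can decide reducibility in this class of problems.

*Proof:* Take a labelled ladder $W_1,\dots,W_l$ with $l=\kappa-1$.

*Step 1: auxiliary vectors.* We find $\theta^1,\dots,\theta^{l+1}\in X$ and $v_i\in W_i$ such that, for $i\le l$,
$$\theta^i\text{ vanishes on }S_{i+1}\text{ but not on }W_i,\qquad v_i\theta^i=0,\qquad v_i\theta^{i+1}=1.\tag{9}$$
By (1), a suitable $\theta^1$ exists. Given $\theta^i$, choose $v_i\ne0$ in $W_i$ with $v_i\theta^i=0$. Consider the space of vectors that vanish on $S_{i+2}$. By (1), those that also vanish at $v_i$ form a proper subspace of it. If $i<l$, so do those that vanish on $W_{i+1}$. Choose $\theta^{i+1}$ in the space but outside these subspaces, and rescale $v_i$.

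Note that $\theta^1,\dots,\theta^{i-1}$ all vanish on $S_i$.

*Step 2: the problem.* Let $i_1<\dots<i_q$ be the indices with label $t$. Put $F_{q+1}=\{0\}$. For $h=q,\dots,1$, let $F_h$ be the set that Lemma 5 gives for
$$Y=W_{i_h}+\dots+W_{i_q},\qquad\theta=\theta^{i_h},\qquad F=F_{h+1}.$$
Put $g_t(x)=\min_{a\in F_1}ax$. Then $\partial g_t(0)=F_1\subset V_t$ has depth at most $q\le\ell_t$, which proves (a).

Let $U$ be the subspace of $S_1$ on which $\theta^1,\dots,\theta^{l+1}$ all vanish. Add the linear constraints $ux\ge0$ and $-ux\ge0$ for $u$ in a basis of $U$. Take $f(x)=v_lx$, so that $K=\{-v_l\}$.

*Step 3: there are no multipliers.* Associate with each form $a$ the string $(a\theta^1,\dots,a\theta^{l+1})$. For $a\in F_h\setminus F_{h+1}$, the first nonzero entry is $a\theta^{i_h}>0$. For $a\in U$, the string is zero. So the string of any member of $C$ is zero or has a positive first nonzero entry. The string of $-v_l$ is $(0,\dots,0,-1)$. Hence $K\cap C=\emptyset$.

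*Step 4: the first $l$ stages are passed.* Put $H_i=\{a\in W_i:a\theta^i>0\}$. We show that along any chain
$$C_i\supset U\cup H_i\cup\dots\cup H_l\qquad(i=1,\dots,l).\tag{10}$$
For $i=1$ this follows from Lemma 5(ii). Assume (10) for $i$. Since $\pm v_h\in\operatorname{cl}H_h$, the cone $\operatorname{cl}C_i$ contains the subspace
$$U+\operatorname{span}(v_i,\dots,v_l),$$
and $\xi^i$ must vanish on this subspace.

The subspace contains $S_{i+1}$. Indeed, the string of any $a\in S_{i+1}$ begins with $i$ zeros, and by (9) its remaining entries can be removed by subtracting multiples of $v_i,\dots,v_l$ in turn. So $\xi^i$ vanishes on $U$ and on $H_{i+1},\dots,H_l$. This proves (10).

In particular, $-v_l\in\operatorname{cl}C_i$ for all $i\le l$, so $(R_l)$ holds. The feasible set is $L^1$, and $(R_1)$ shows that the origin is an optimum. This proves (b).

*Step 5: the second problem.* The constraint $-f\ge0$ adds the generator $-v_l$ to $C$, which makes the problem reducible. By Step 4, this generator already lies in $\operatorname{cl}C_i$ for $i\le l$. By induction on $i$ and Lemma 3, the cones $L^1,\dots,L^l$ are unchanged. (QED)

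**5.** The first two examples below compare Theorem 2 with Oniki's test. The third concerns (F). In all three, $\bar x=0$.

*Example 1: $n$ stages against two.* In $R^n$ with $n\ge3$, using the Euclidean norm, let
$$f(x)=x_n+\min_{h\le n-2}\big(x_h-\|(x_h,\dots,x_{n-1})\|\big),\qquad g(x)=x_{n-1}-\|(x_{n-1},x_n)\|.$$
For $i<n$, Oniki's condition holds at stage $i$, and his cone $N^i$ is the ray through the unit vector $e_i$. Differentiation at $e_i$ replaces the term $h=i$ by zero when $i\le n-2$, and replaces $g$ by zero when $i=n-1$. His condition first fails at stage $n$, in the direction $e_n$. Here $\kappa=2$, so $(R_2)$ already fails.

*Example 2: Hilbert space.* On the space of square-summable sequences $(x_0,x_1,\dots)$, let
$$f(x)=x_0-\sum_{n\ge1}2^{-n}|x_n-x_{n+1}|,\qquad g(x)=x_1-\sqrt{x_0^2+x_1^2}.$$
Then $L^1=\{x_0=0,\ x_1\ge0\}$, and $f<0$ on $L^1\setminus\{0\}$. Oniki's test, read literally in this space, accepts the problem and stops at the first stage.

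However, at $x=(\delta,1,\dots,1,0,\dots)$ with $r$ ones,
$$f(x)+yg(x)\ge\delta-2^{-r}-y\delta^2/2.$$
For any $y\ge0$, this is positive for suitable $\delta$ and $r$. So there is no multiplier. In our test $N^1=L^1$, and we may take $\xi^1=e_1$. Then $L^2=X$, and $(R_2)$ fails in the direction $e_0$.

*Example 3: (F) cannot be omitted.* On the space of square-summable sequences $(x_1,x_2,\dots)$, let $f(x)=\sum n2^{-n}x_n$. With the constraint $g(x)=-\sum2^{-n}|x_n|$, a multiplier would have to satisfy $y\ge n$ for all $n$. With $g(x)=-\sum n2^{-n}|x_n|$, the number $y=1$ is a multiplier. In both cases $L^i=\{0\}$ for every $i$.

## V. Constraint Qualifications

The constraints are *Lagrange regular* at $\bar x$ if the problem is reducible for every real-valued concave $f$ for which $\bar x$ is an optimum.

Let $D=\{x-\bar x:x\text{ feasible}\}$, and let $D^+$ be the cone of linear forms that are nonnegative on $D$. Always $C\subset D^+$. Lagrange regularity is known to be equivalent to $C=D^+$, the basic constraint qualification [4, Chapter VII]. Theorem 2 expresses it through derivatives of order at most $\kappa$.

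**THEOREM 4:** Assume (F). The constraints are Lagrange regular at $\bar x$ if and only if both of the following hold.

(i) Every member of $D^+$ is nonnegative on $L^1$.

(ii) For every chain $\xi^1,\dots,\xi^i$ with $1\le i<\kappa$,
$$L^{i+1}=\operatorname{cl}\{\xi-\lambda\xi^i:\xi\in L^i,\ \lambda\ge0\},$$
where the closure is taken in the finite-dimensional space $X/X_0$.

*Proof:* If $\bar x$ is an optimum for $f$, then $df\le0$ on $D$, and (S3) gives $K\cap D^+\ne\emptyset$. Conversely, $\bar x$ is an optimum for $f=-p$ whenever $p\in D^+$. By Lemma 2, regularity is therefore equivalent to $C=D^+$.

By Lemma 3(b) and the bipolar theorem, (i) says that $D^+\subset\operatorname{cl}C$, and (ii) says that
$$\operatorname{cl}C_{i+1}=\{a\in\operatorname{cl}C_i:a\xi^i=0\}.\tag{11}$$
If $C=D^+$, then $C$ and all the $C_i$ are closed, so both conditions hold.

Conversely, assume (i) and (ii), and let $p\in D^+$. Take a central chain for $f=-p$. By (i), $p\in\operatorname{cl}C_1$. If $p\in\operatorname{cl}C_i$ with $i<\kappa$, then $p\xi^i=0$ by Lemma 3(c), and $p\in\operatorname{cl}C_{i+1}$ by (11). Thus $(R_\kappa)$ holds, and Theorem 2 with Lemma 2 gives $p\in C$. (QED)

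For finitely many differentiable or polyhedral constraints, $\kappa=1$ and (ii) is vacuous. In $R^n$, what remains is the classical condition that $L^1$ be the closure of the cone of feasible directions.

## Appendix

**Proof of Lemma 5.** Give $Y$ a Euclidean norm. Let $c_1,c_2,\dots$ be dense in $Y$, and put
$$r_k=\max_{z\in F}\|z-c_k\|,\qquad\psi(y)=\sum_{k\ge1}2^{-k}\big((\|y-c_k\|-r_k)^+\big)^2.$$
Since $0\in F$, we have $r_k\ge\|c_k\|$, and hence $0\le\psi(y)\le\|y\|^2$. The function $\psi$ is convex and continuous, vanishes on $F$, and grows quadratically at infinity.

Let $y\notin F$. A compact convex set is the intersection of the closed balls that contain it. By density, therefore, $\|y-c_k\|>r_k$ for some $k$. Near $y$, the function $\|\cdot-c_k\|-r_k$ is positive, convex and constant on no segment, so its square is strictly convex there. Thus $\psi(y)>0$, and $\psi$ is affine on no nondegenerate segment containing $y$.

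Put
$$B=\{y\in Y:\psi(y)\le\theta(y)\}.$$
This set is compact and convex, lies in $\{\theta\ge0\}$, and satisfies (i). If $\theta(y)>0$, then $\varepsilon y\in B$ whenever $0<\varepsilon\le\theta(y)/\|y\|^2$, which gives (ii).

Points where $\psi<\theta$ are interior to $B$. So $\psi=\theta$ on every nonempty face other than $B$, and $\psi$ is affine on such a face. The face is therefore a single point, or is contained in $F$ and is a face of $F$. This gives (iii). (QED)
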